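\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ehat}{\widehat{\mathcal E}}
\newcommand{\Ceq}{C^{\rm eq}}
\newcommand{\Copt}{C^{\rm opt}}
\newcommand{\dd}{\,\mathrm d}

\title{A Characterization of All Limiting Price-of-Anarchy\\
Shapes in BPR and Polynomial Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions of demand are locally uniform limits of
Price-of-Anarchy curves in nonatomic routing with BPR costs $a_e+b_ex^d$.
Here $d\geq1$ is fixed, coefficients are nonnegative, and multiple demands
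grow in fixed proportions.  At equilibrium, the mean travel time $\lambda$
and the mean free-flow time are nondecreasing in demand, and the second is
determined by the first.  We prove that these are the only restrictions.
Every positive curve $\lambda$ that obeys them is approached by planar acyclic
networks with one origin--destination pair, and the limiting PoA curves are
exactly
\[
 \mu\longmapsto\frac{\kappa\mu\,\lambda(\mu)}{\int_0^{\kappa\mu}\lambda},
 \qquad \kappa=(d+1)^{1/d}.
\]
For polynomials of mixed degree, the closure of the attainable equilibrium and
optimum costs at finitely many demands is an explicit convex cone, and
networks attain its whole relative interior.  Both results rest on a lattice
network that approximates a congestion game at all demands at once.  We also
examine single-pair BPR networks between breakpoints.  If $\mu\leq\nu$ and the
active network is constant on $[\mu,\kappa\nu]$, then
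$\PoA(\nu)-1\leq K_d(\mu/\nu)(\PoA(\mu)-1)$, with $K_d$ independent of the
network.  Nevertheless, as $d\to\infty$, a bump with constant active network
can be asymptotically as high as the worst-case PoA.
\end{abstract}

\section{Introduction}

Suppose that a continuum of users with total demand $\mu>0$ travels through a
congested network.  Write $\Ceq(\mu)$ for their total travel time at Wardrop
equilibrium and $\Copt(\mu)$ for the least feasible total.  The network then
has a Price-of-Anarchy curve
\[
 \PoA(\mu)=\frac{\Ceq(\mu)}{\Copt(\mu)}.
\]
We ask which curves can occur.  For affine costs, Cominetti, Dose, and Scarsini
found a restriction in terms of the \emph{active network} $\Ehat(\mu)$, the set
of edges lying on some equilibrium shortest path.  Between breakpoints, where
$\Ehat$ is constant, PoA is monotone or first falls and then rises
\cite{CDS}.  D'Ambrosio showed that this fails for quartic BPR costs, by
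certifying an interior bump of height about $10^{-6}$ in a six-edge network
\cite{DAmbrosio}.  That example leaves open what the BPR form does imply about
shape.

Several necessary conditions are known.  For polynomial costs of degree at most
$d$ with nonnegative coefficients, Roughgarden's sharp bound is
\begin{equation}\label{eq:worst}
 \PoA\leq\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1}=(1+o(1))\,\frac d{\ln d},
\end{equation}
and two links attain it \cite{Roughgarden2003}.  Multiplying demand by $t\geq1$
multiplies the equilibrium travel time by at most $t^d$ \cite{Englert}.  PoA
tends to one in light and heavy traffic at a power rate \cite{Colini}, and
common-degree costs link equilibrium and optimum by a scaling law
\cite{OHare}.  More recent work treats the demands at which a two-link
equilibrium is optimal \cite{Dose} and regularity in several demand variables
\cite{Wang}.  These results constrain the curve, but do not say when a proposed
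curve comes from a network.

To our knowledge, Theorems~\ref{thm:bpr} and~\ref{thm:poly} give the first
necessary and sufficient conditions.  They describe the closure of the set of
PoA curves, for BPR costs and for polynomials with any prescribed exponents
including a constant term.  In both cases one origin--destination pair produces
every limiting curve of a congestion game with proportional demands.  For BPR
costs the network can also be planar.  Theorem~\ref{thm:active} then returns to
constant active networks.  It gives a decay law that holds for every BPR degree
$d\geq1$, and shows that for large $d$ the bump found in \cite{DAmbrosio} can
be nearly as high as \eqref{eq:worst}.

The main tool is a network that reproduces the aggregate costs of a given game.
Congestion games are known to be exactly equivalent to routing games in which
only specified paths are allowed \cite{CDSMonotone}.  Our network allows every
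path, at the price of an arbitrarily small error.  Its analysis by a uniform
trial flow and an averaging bound follows the pattern of homogenization
arguments \cite{Milton}.  The idea of seeking inequalities that are sufficient
for interpolating finite data comes from the analysis of first-order methods
\cite{Taylor}.

\section{Model and optimality conditions}

Fix a real number $d\geq1$ and a finite set of exponents $J$ with
$\{0,d\}\subseteq J\subset[0,d]$.  Put
\[
 p=d+1,\qquad \kappa=p^{1/d}.
\]
A \emph{game} has a finite set of resources $e$, with costs
\[
 c_e(t)=\sum_{j\in J}b_{ej}t^j,\qquad b_{ej}\geq0,
\]
and a nonempty polytope $Q$ of nonnegative load vectors.  The feasible loads at
demand $\mu$ form the set $\mu Q$.  This covers nonatomic congestion games and
multi-pair routing games whose demands grow in fixed proportions.  A
\emph{network} always has one origin and one destination, and its polytope is
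the convex hull of the incidence vectors of all simple paths between them.  The
BPR case is $J=\{0,d\}$, where we write $c_e(t)=a_e+b_et^d$.  We use the
convention $0^0=1$.

Equilibria minimize the Beckmann potential $\Phi$ \cite{Beckmann}, and optima
minimize the social cost $C$, where
\[
 \Phi(x)=\sum_{e,j}\frac{b_{ej}}{j+1}x_e^{j+1},\qquad
 C(x)=\sum_{e,j}b_{ej}x_e^{j+1}.
\]
By convexity, $x\in\mu Q$ is an equilibrium exactly when
\begin{equation}\label{eq:vi}
 \sum_{e,j}w_jb_{ej}x_e^j\Bigl(q_e-\frac{x_e}\mu\Bigr)\geq0
 \qquad\text{for all }q\in Q
\end{equation}
holds with $w_j=1$.  It is an optimum exactly when \eqref{eq:vi} holds with
$w_j=j+1$.

Let $V(\mu)=\min_{\mu Q}\Phi$, and let $\lambda(\mu)=\Ceq(\mu)/\mu$ be the mean
equilibrium travel time.  We have $V\leq\Copt\leq\Ceq\leq pV$.  If $V$ vanishes
at one demand, it vanishes at all demands.  We exclude such games, since their
PoA is undefined.  The next lemma collects elementary facts; the identity
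$V'=\lambda$ and the scaling law are familiar from \cite{CDS,OHare}.

\begin{lemma}\label{lem:basic}
In every game, $V$ is convex and continuously differentiable, with
$V(\mu)=\int_0^\mu\lambda$.  The function $W$ defined by
$W(\mu^d)=V(\mu)/\mu$ is concave, and
\begin{equation}\label{eq:growth}
 t\,\Copt(\mu)\leq\Copt(t\mu)\leq t^p\,\Copt(\mu)\qquad(t\geq1).
\end{equation}
For BPR costs,
\begin{equation}\label{eq:scaling}
 \Copt(\mu)=V(\kappa\mu)/\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Convexity of $V$ follows from that of $\Phi$ and $Q$, and $V(0+)=0$.  If $x$ is
an equilibrium at $\mu$, then $V(\nu)\leq\Phi(\nu x/\mu)$, with equality at
$\nu=\mu$.  A convex function touched from above by a differentiable function
is differentiable at the contact point, with the same derivative.  Here that
derivative is $C(x)/\mu$.  Next,
\[
 W(s)=\min_{q\in Q}\sum_{e,j}\frac{b_{ej}}{j+1}q_e^{j+1}s^{j/d}
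\]
is a minimum of concave functions.  The last two assertions follow from
$tC(x)\leq C(tx)\leq t^pC(x)$ and, in the BPR case, from
$\Phi(\kappa x)=\kappa C(x)$.
\end{proof}

\section{The characterization}

For any nondecreasing function $\lambda:(0,\infty)\to(0,\infty)$, put
\[
 V(\mu)=\int_0^\mu\lambda(t)\dd t,\qquad
 A(\mu)=\frac1d\left(\frac{pV(\mu)}\mu-\lambda(\mu)\right).
\]
Call $\lambda$ \emph{admissible} if $A$ is also nondecreasing.  At a BPR
equilibrium $x$, substitution gives $A(\mu)=\sum_ea_ex_e/\mu$, the mean
free-flow time of the chosen routes.  For differentiable $\lambda$,
admissibility reads
\begin{equation}\label{eq:differential}
 0\leq\mu^2\lambda'(\mu)\leq p\bigl(\mu\lambda(\mu)-V(\mu)\bigr).
\end{equation}
All limits of curves below are locally uniform on $(0,\infty)$.

\begin{theorem}[BPR costs]\label{thm:bpr}
Let $\lambda$ and $P$ be positive functions on $(0,\infty)$.
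\begin{enumerate}
\item[(a)] The function $\lambda$ is a limit of mean equilibrium travel times
of degree-$d$ BPR games if and only if it is admissible.
\item[(b)] The function $P$ is a limit of PoA curves of degree-$d$ BPR games if
and only if, for some admissible $\lambda$,
\begin{equation}\label{eq:curve}
 P(\mu)=\frac{\kappa\mu\,\lambda(\mu)}{V(\kappa\mu)}
 \qquad\text{for all }\mu>0.
\end{equation}
\end{enumerate}
In both parts, the approximating games can be chosen to be planar acyclic
networks with positive rational coefficients.
\end{theorem}

The slope of $\lambda$ may therefore be steered freely between the two bounds
in \eqref{eq:differential}.  The lower bound keeps travel time constant, and
the upper bound gives $\lambda=a+b\mu^d$.  These regimes can be joined in any
order and at any demands.  The single switch $\lambda=\min\{\mu^d,1\}$ gives
the value \eqref{eq:worst} at $\mu=1$.

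With mixed degrees the scaling law is unavailable, so equilibrium and optimum
must be described together.  Fix demands $\mu_1,\dots,\mu_n>0$.  For
$1\leq i\leq n$ and $j\in J$, set
\[
 \mu_{n+i}=\mu_i,\qquad w_{ij}=1,\qquad w_{n+i,j}=j+1.
\]
Consider nonnegative arrays $(X_{ij})$, with $1\leq i\leq2n$ and $j\in J$, that
satisfy
\begin{equation}\label{eq:cone}
 \sum_{j\in J}w_{ij}X_{ij}^{j/(j+1)}X_{kj}^{1/(j+1)}
 \geq\frac{\mu_k}{\mu_i}\sum_{j\in J}w_{ij}X_{ij}
 \qquad(1\leq i,k\leq2n).
\end{equation}
Let $\mathcal K\subset\R^{2n}$ be the set of their row-sum vectors
$(\sum_jX_{ij})_{i=1}^{2n}$.  The \emph{cost vector} of a game is
\[
 \bigl(\Ceq(\mu_1),\dots,\Ceq(\mu_n),\Copt(\mu_1),\dots,\Copt(\mu_n)\bigr).
\]

\begin{theorem}[Mixed degrees]\label{thm:poly}
Consider games with exponent set $J$.
\begin{enumerate}
\item[(a)] The set $\mathcal K$ is a closed convex cone containing the cost
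vector of every game.  Each point of its relative interior is the cost vector
of an acyclic network with positive coefficients.
\item[(b)] A positive function $P$ is a limit of PoA curves if and only if, for
every finite list of demands, $\mathcal K$ contains a nonzero vector $v$ with
$v_i=P(\mu_i)v_{n+i}$ for $1\leq i\leq n$.  The approximating games can be
chosen to be acyclic networks with positive rational coefficients.
\end{enumerate}
\end{theorem}

Thus a worst-case question about several demands need not involve a search over
graphs.  For example, given a probability distribution on
$\mu_1,\dots,\mu_n$, the supremum over networks of
$\mathbb E\Ceq/\mathbb E\Copt$ is the value of a convex program in $2n|J|$
variables: normalize the denominator to one and maximize the numerator subject
to \eqref{eq:cone}.

\subsection{A lattice network}

We will realize the prescribed data by games with one resource for each
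exponent.  Their strategies use the same resource with different real weights,
which a path cannot do.  The network below replaces each resource by many small
copies.  A user repeatedly chooses a strategy and incurs a debt in each
resource.  The vertex records the debt, and the user repays it by crossing
copies of that resource.  A bound on the debt forces every path to pay for
almost all of its choices.  This construction does not need polynomial costs.

\begin{proposition}\label{prop:lattice}
Let $\Gamma$ have a load polytope $Q$ and arbitrary nonnegative, continuous,
nondecreasing costs $c_e$ with $tc_e(t)$ convex.  Let $F$ denote either the
minimum Beckmann potential or the minimum social cost.  For each
$\varepsilon\in(0,1)$ there is an acyclic network $\mathcal N$ such that, for
both choices of $F$,
\begin{equation}\label{eq:sandwich}
 F_\Gamma((1-\varepsilon)\mu)\leq F_{\mathcal N}(\mu)\leq F_\Gamma(\mu)
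 \qquad\text{for all }\mu>0.
\end{equation}
Every edge cost is a nonnegative constant or has the form
$\beta c_e(\beta't)$ with $\beta,\beta'>0$.  If only one resource of $\Gamma$
has nonconstant cost, then $\mathcal N$ can be chosen planar.
\end{proposition}

\begin{proof}
Number the nonconstant resources $1,\dots,m$.  If there are none, one edge
suffices.  Otherwise, for each vertex $i=1,\dots,n$ of $Q$, let
$r_i\in\R_{\geq0}^m$ be its loads on these resources and let $\alpha_i$ be its
total cost on the constant resources.  According to the choice of $F$, let
$G_e(t)$ be $\int_0^tc_e$ or $tc_e(t)$.  Each $G_e$ is convex and
nondecreasing, with $G_e(0)=0$, and
\begin{equation}\label{eq:reduced}
 F_\Gamma(\mu)=\min\Bigl\{\sum_i\alpha_if_i+\sum_{e=1}^mG_e(y_e):
 f\geq0,\ \sum_if_i=\mu,\ y=\sum_if_ir_i\Bigr\}.
\end{equation}
This function is nondecreasing in $\mu$.

Replacing each $r_i$ by a rational vector between $(1-\eta)r_i$ and $r_i$ gives
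a value between $F_\Gamma((1-\eta)\mu)$ and $F_\Gamma(\mu)$.  It therefore
suffices to treat rational vectors.  Multiplying them by a common denominator
$D$, and replacing $c_e(t)$ by $c_e(t/D)/D$, preserves \eqref{eq:reduced}.
Among equal vectors, keep one with least $\alpha_i$.  We may now assume that
the $r_i$ are distinct elements of $\{0,\dots,R\}^m$.

Choose positive integers $L,T$, and put $Z=\{0,\dots,L+R-1\}^m$.  The network
has an origin $o$, a destination $o'$, and vertices $(k,z)$ with
$0\leq k\leq T$ and $z\in Z$.  It contains each edge of
Table~\ref{tab:edges} whose endpoints both exist; see
Figure~\ref{fig:lattice}.  Choice edges increase $k$, while payment edges
preserve $k$ and decrease $z$.  Hence the network is acyclic.  For either
objective, a payment edge of type $e$ with load $x$ contributes
\begin{equation}\label{eq:contribution}
 \frac{G_e(L^mx)}{TL^m}.
\end{equation}

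\begin{table}[ht]
\centering
\caption{Edges of the lattice network.  Here $1\leq k\leq T$, and
$\mathbf 1_e$ is the $e$th unit vector.}
\label{tab:edges}
\begin{tabular}{@{}lll@{}}
\toprule
role & edge & cost at load $t$\\
\midrule
entry & $o\to(0,z)$ & $0$\\
choice of type $i$ & $(k-1,z)\to(k,z+r_i)$ & $\alpha_i/T$\\
payment of type $e$ & $(k,z)\to(k,z-\mathbf 1_e)$ & $c_e(L^mt)/T$\\
exit & $(T,z)\to o'$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=18mm,y=7mm,
  vertex/.style={circle,fill,inner sep=1.2pt},
  arc/.style={-{Latex[length=1.6mm]}}]
  \foreach \k in {0,...,3}{\foreach \z in {0,...,4}{
    \node[vertex] (n\k\z) at (\k,\z) {};}}
  \node (s) at (-1,2) {$o$};
  \node (t) at (4,2) {$o'$};
  \foreach \z in {0,...,4}{
    \draw[arc,gray] (s) -- (n0\z);
    \draw[arc,gray] (n3\z) -- (t);}
  \foreach \k/\kk in {0/1,1/2,2/3}{
    \foreach \z/\zz in {0/1,1/2,2/3,3/4}{
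      \draw[arc] (n\k\z) -- (n\kk\zz);
      \draw[arc,very thick] (n\kk\zz) -- (n\kk\z);}
    \foreach \z/\zz in {0/3,1/4}{
      \draw[arc,dashed] (n\k\z) -- (n\kk\zz);}}
\end{tikzpicture}
\caption{The lattice network for $m=1$, $r_1=1$, $r_2=3$, $L=2$, and $T=3$.
Only the vertical edges have nonconstant cost.}
\label{fig:lattice}
\end{figure}

\emph{Upper bound.}  Take $f,y$ feasible in \eqref{eq:reduced}.  For each $i$
and each $z\in\{0,\dots,L-1\}^m$, define a path that enters at $(0,z)$ and
repeats the following step $T$ times.  It takes a choice edge of type $i$ and
returns from $z+r_i$ to $z$ by payment edges, in increasing order of type.
Send $f_i/L^m$ along this path.

For fixed $i$, the return routes within a layer are translates of one another.
A given payment edge of type $e$ therefore lies on at most $r_{ie}$ of them,
so its load is at most $y_e/L^m$.  The loads of all payment edges of type $e$
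sum to $Ty_e$.  Since $G_e(t)/t$ is nondecreasing, their contributions
\eqref{eq:contribution} sum to at most $G_e(y_e)$.  The choice edges contribute
$\sum_i\alpha_if_i$.  Thus $F_{\mathcal N}(\mu)\leq F_\Gamma(\mu)$.

\emph{Lower bound.}  Take any flow of value $\mu$ in $\mathcal N$.  Let $Tf_i$
be the sum of the loads on choice edges of type $i$, and let $Y_e$ be the sum
of the loads on payment edges of type $e$.  Then $\sum_if_i=\mu$.  Put
\[
 y=\sum_if_ir_i,\qquad \delta=\frac{L+R}T,\qquad
 \theta=\Bigl(\frac L{L+R}\Bigr)^m,\qquad f_i'=(f_i-\delta\mu)_+.
\]
Along any path, the net increase of $z_e$ is less than $L+R$.  Summing over
paths gives the first inequality in
\[
 \frac{Y_e}T\geq(y_e-\delta\mu)_+\geq\sum_if_i'r_{ie}=:y_e'.
\]
For the second, if $y_e'>0$, then some $i$ has $r_{ie}\geq1$ and
$f_i'=f_i-\delta\mu$.

There are at most $TL^m/\theta$ payment edges of type $e$.  Pad their list of
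loads with zeros to this length.  By Jensen's inequality, their contributions
sum to at least
\[
 \theta^{-1}G_e(\theta Y_e/T)\geq G_e(\theta y_e').
\]
The choice edges contribute at least $\sum_i\alpha_i\theta f_i'$.  The value of
the flow is therefore at least the value of $\theta f'$ in \eqref{eq:reduced}.
Its total demand is at least $\theta(1-n\delta)\mu$.  Choosing first $L$ and
then $T$ large makes $\theta(1-n\delta)\geq1-\varepsilon$, which proves
\eqref{eq:sandwich}.

\emph{Planarity.}  If $m=1$, draw $(k,z)$ at that point of the plane, place $o$
to the left and $o'$ to the right, and use straight edges.  Only choice edges
cross.  Make every crossing a vertex, and give a piece of type $i$ with
horizontal extent $h$ the cost $h\alpha_i/T$.  The new network is planar and
acyclic, and the flow used for the upper bound keeps its value.  A piece of
type $i$ increases $k$ by $h$ and $z$ by $hr_i$.  The lower-bound argument is
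thus unchanged if $Tf_i$ denotes the sum of $h$ times load over all pieces of
type $i$.
\end{proof}

We now return to costs with exponent set $J$.

\begin{lemma}\label{lem:approx}
For every game $\Gamma$ there is a sequence of acyclic networks, with the same
exponent set and positive rational coefficients, along which $V$, $\lambda$,
and $\Copt$ converge to those of $\Gamma$.  The networks can be chosen planar
if $\Gamma$ has only one nonconstant resource.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:lattice} with $\varepsilon=1/n$, $n\geq2$.  At
demands up to $n$ all edge loads are bounded.  We may therefore perturb the
coefficients to positive rationals while changing $V$ and $\Copt$ by less than
$1/n$ on $(0,n]$.  Both functions then converge pointwise.  They are monotone
with continuous limits, so the convergence is locally uniform.  Finally, if
differentiable convex functions converge pointwise to a differentiable function
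on an open interval, their derivatives converge locally uniformly
\cite[Theorem~25.7]{Rockafellar}.  This applies to $\lambda=V'$.
\end{proof}

\subsection{Admissible curves}

The next lemma turns the two monotonicity conditions into the equilibrium
inequalities of a game with one nonconstant resource.

\begin{lemma}\label{lem:admissible}
An admissible $\lambda$ is continuous and satisfies $0\leq A\leq\lambda$.  Put
\[
 y(\mu)=\bigl(\mu(\lambda(\mu)-A(\mu))\bigr)^{1/p},\qquad r(\mu)=y(\mu)/\mu.
\]
Then $V(\mu)=\mu A(\mu)+y(\mu)^p/p$, and
\begin{equation}\label{eq:incentive}
 A(\nu)+r(\nu)y(\mu)^d\geq\lambda(\mu)\qquad(\mu,\nu>0),
\end{equation}
with equality at $\nu=\mu$.  Moreover, $\lambda(t\mu)\leq t^d\lambda(\mu)$ for
$t\geq1$.
\end{lemma}

\begin{proof}
The nondecreasing functions $A$ and $\lambda/d$ have a continuous sum, so both
are continuous.  Also $A(0+)=\lambda(0+)\geq0$.  By the definition of $A$,
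\[
 \mu\bigl(\lambda(\mu)-A(\mu)\bigr)
 =\frac pd\int_0^\mu\bigl(\lambda(\mu)-\lambda(t)\bigr)\dd t.
\]
Hence $A\leq\lambda$, and $y$ is continuous and nondecreasing.

Write $s=\mu^d$ and $W(s)=V(\mu)/\mu$.  Differentiation gives
\begin{equation}\label{eq:W}
 W'(s)=r(\mu)^p/p,\qquad W(s)-sW'(s)=A(\mu),
\end{equation}
which yields the formula for $V$.  The function $W'=(W-A)/s$ is continuous and
locally of bounded variation.  As Stieltjes measures,
$\mathrm dA=-s\dd W'$.  Since $A$ is nondecreasing, $r$ is nonincreasing, and
the chain rule gives $\mathrm dA=-y^d\dd r$.  Therefore
\[
 A(\nu)-A(\mu)+y(\mu)^d\bigl(r(\nu)-r(\mu)\bigr)
 =\int_\mu^\nu\bigl(y(\mu)^d-y(t)^d\bigr)\dd r(t).
\]
The right side is nonnegative for either order of $\mu$ and $\nu$, because $y$
is nondecreasing and $r$ is nonincreasing.  Since
$A(\mu)+r(\mu)y(\mu)^d=\lambda(\mu)$, this proves \eqref{eq:incentive}.

Finally, monotonicity of $r$ gives $y(t\mu)\leq ty(\mu)$, and so
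$\lambda(t\mu)\leq A(\mu)+r(\mu)y(t\mu)^d\leq t^d\lambda(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bpr}]
In any game, with any exponent set $J$, Lemma~\ref{lem:basic} shows that
$\lambda$ is nondecreasing and $W$ is concave.  The tangent intercept
$A=W-sW'$ is then nondecreasing, so $\lambda$ is admissible.  If admissible
curves $\lambda_n$ converge to a positive function, their integrals converge by
dominated convergence, since $\lambda_n\leq\lambda_n(\mu)$ on $(0,\mu]$.  The
limit is thus admissible.  This proves necessity in (a).

Suppose that PoA curves of BPR games converge to $P$.  Rescale the costs so
that $\lambda_n(1)=1$.  By Lemma~\ref{lem:admissible}, $\ln\lambda_n$ is a
$d$-Lipschitz function of $\ln\mu$.  The Arzel\`a--Ascoli theorem gives a
subsequence with a positive, and hence admissible, limit $\lambda$.  Passing to
the limit in \eqref{eq:scaling} gives \eqref{eq:curve}.  This proves necessity
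in (b).

Conversely, let $\lambda$ be admissible and let $S$ be a nonempty finite set of
demands.  Define a BPR game $\Gamma_S$ with two resources, of costs $1$ and
$t^d$, and with
\[
 Q=\operatorname{conv}\{(A(\nu),r(\nu)):\nu\in S\}.
\]
For $\mu\in S$, inequality \eqref{eq:incentive} is precisely the equilibrium
condition \eqref{eq:vi} for the load vector $(\mu A(\mu),y(\mu))$.  The
potential of this vector is $V(\mu)$.  Thus $V_{\Gamma_S}=V$ on $S$.

Take increasing finite sets $S_n$ with dense union.  By
Lemma~\ref{lem:approx}, there are planar acyclic BPR networks with positive
rational coefficients and $|V_n-V|<1/n$ on $S_n$.  The $V_n$ are monotone and
$V$ is continuous, so $V_n\to V$ locally uniformly.  As in
Lemma~\ref{lem:approx}, the derivatives converge to $\lambda$.  By
\eqref{eq:scaling}, the PoA curves converge to \eqref{eq:curve}.
\end{proof}

The first paragraph of the proof has a further consequence.  Every mean
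equilibrium travel-time curve produced by mixed degrees up to $d$ is already a
limit of such curves for planar networks of common degree $d$.

\subsection{Exact interpolation for mixed degrees}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The left side of \eqref{eq:cone} is continuous, concave, and homogeneous of
degree one.  The arrays therefore form a closed convex cone.  Bounded row sums
bound a nonnegative array, so $\mathcal K$ is also a closed convex cone.

Given a game, let $x^i$ be an equilibrium and $x^{n+i}$ an optimum at demand
$\mu_i$.  For $1\leq i\leq2n$, put $X_{ij}=\sum_eb_{ej}(x_e^i)^{j+1}$.  The row
sums form the cost vector.  H\"older's inequality gives
\[
 \sum_eb_{ej}(x^i_e)^jx^k_e\leq X_{ij}^{j/(j+1)}X_{kj}^{1/(j+1)}.
\]
Combining this with \eqref{eq:vi} for $x=x^i$ and $q=x^k/\mu_k$ yields
\eqref{eq:cone}.

Conversely, take a nonzero array satisfying \eqref{eq:cone}.  Form a game with
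one resource of cost $t^j$ for each $j\in J$, and set
\[
 x^i_j=X_{ij}^{1/(j+1)},\qquad
 Q=\operatorname{conv}\{x^i/\mu_i:1\leq i\leq2n\}.
\]
Now \eqref{eq:cone} is exactly \eqref{eq:vi} at the generators of $Q$.  Hence
$x^i$ is an equilibrium for $i\leq n$ and an optimum for $i>n$, with social
cost $\sum_jX_{ij}$.  One of these costs is positive, so this is not an
excluded game.  Every nonzero point of $\mathcal K$ is thus a cost vector.

Let $\mathcal M\subseteq\mathcal K$ consist of the cost vectors of acyclic
networks with positive coefficients.  Lemma~\ref{lem:approx} shows that
$\mathcal M$ is dense in $\mathcal K$.  Multiplying all costs by a positive
constant scales the vector, and joining two networks in series adds their
vectors.  Therefore $\mathcal M$ is convex.  A convex subset of $\R^{2n}$ has
the same relative interior as its closure \cite[Theorem~6.3]{Rockafellar}.
This proves (a).

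For necessity in (b), rescale the approximating games so that
$\Copt(\mu_1)=1$.  Their cost vectors are bounded, by \eqref{eq:growth} and
$\Ceq\leq p\,\Copt$.  Any limit point is a vector $v$ of the required kind.

For sufficiency, the construction above gives, for each finite set $S$, a game
whose PoA equals $P$ on $S$.  In every game, $\ln\lambda$ and
$\ln(\Copt/\mu)$ are nondecreasing $d$-Lipschitz functions of $\ln\mu$.  Their
difference $\ln\PoA$ is therefore $d$-Lipschitz, and two-point sets $S$ show
that the same holds for $\ln P$.  Take increasing finite sets $S_n$ with dense
union.  Lemma~\ref{lem:approx} supplies networks whose PoA is within $1/n$ of
$P$ on $S_n$.  The common Lipschitz bound makes the convergence locally
uniform.
\end{proof}

\section{Constant active networks}

The networks above may have many breakpoints.  We now fix the active network,
as in \cite{CDS,DAmbrosio}.  This imposes a real restriction over long demand
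intervals, but still permits very large bumps.

\begin{theorem}\label{thm:active}
Consider networks with degree-$d$ BPR costs.
\begin{enumerate}
\item[(a)] There is a constant $K_d$, depending only on $d$, with the following
property.  If $\mu\leq\nu$ and $\Ehat$ is constant on $[\mu,\kappa\nu]$, then
\[
 \PoA(\nu)-1\leq K_d\,\frac\mu\nu\,\bigl(\PoA(\mu)-1\bigr).
\]
No higher power of $\mu/\nu$ is possible.
\item[(b)] For every sufficiently large $d$, there are a planar network with
positive rational coefficients and demands $\mu_1<\mu_2<\mu_3$ such that every
edge has positive equilibrium load throughout $[\mu_1,\mu_3]$ and
\[
 \PoA(\mu_2)-\max\{\PoA(\mu_1),\PoA(\mu_3)\}\geq(1-o(1))\,\frac d{\ln d}
 \qquad(d\to\infty).
\]
\end{enumerate}
\end{theorem}

Since $\PoA\leq p$, part (a) gives $\PoA(\nu)\leq1+dK_d\,\mu/\nu$.  Within an
interval of constant $\Ehat$, any fixed amount of inefficiency can therefore
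occur only within a bounded demand ratio of an endpoint, whatever the size of
the network.  This is a BPR counterpart of the affine result that PoA is
maximized at a breakpoint.  By \eqref{eq:worst}, the height in part (b) is
asymptotically optimal.

\subsection{Decay between breakpoints}

Let $\mathcal H$ be the affine hull of the incidence vectors of the
origin--destination paths in $\Ehat$, and put
$\Psi(q)=\sum_eb_e|q_e|^p/p$.  Consider a demand $\xi\in[\mu,\kappa\nu]$, write
$s=\xi^d$, and let $q(s)\in\mathcal H$ be an equilibrium load divided by $\xi$.
The gradient of $a\cdot q+s\Psi(q)$ at $q(s)$ is the vector of equilibrium edge
costs.  The cost of each active edge is the difference of the shortest
distances from the origin to its endpoints.  All paths in $\Ehat$ therefore
have equal cost, and the gradient is orthogonal to the directions of
$\mathcal H$.  By convexity,
\begin{equation}\label{eq:signed}
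 W(s)=\min_{q\in\mathcal H}\bigl(a\cdot q+s\Psi(q)\bigr)
 \qquad(\mu^d\leq s\leq p\nu^d).
\end{equation}
In other words, the sign constraints on the flow can be dropped.

Let $q^*$ minimize $\Psi$ on $\mathcal H$.  It exists because $\Psi$ is
coercive in the coordinates on which it depends.  For $u$ in the linear space
$U=\mathcal H-q^*$, put
\[
 B(u)=\Psi(q^*+u)-\Psi(q^*),\qquad
 M(u)=\sum_eb_e(|q^*_e|+|u_e|)^{d-1}u_e^2.
\]
We compare these quantities as is customary for the $p$-Laplacian.  Since
$\nabla\Psi(q^*)\cdot u=0$, Taylor's formula gives
\[
 B(u)=d\sum_eb_eu_e^2\int_0^1(1-t)|q_e^*+tu_e|^{d-1}\dd t.
\]
The integral is homogeneous of degree $d-1$ in $(q_e^*,u_e)$, and it is
continuous and positive where $|q_e^*|+|u_e|=1$.  Hence some $\gamma\in(0,1]$,
depending only on $d$, satisfies $\gamma M\leq B\leq d\cdot M$.

For $s>0$, define nonnegative, nonincreasing functions
\[
 \varphi(s)=\sup_{u\in U}\bigl(-a\cdot u-sB(u)\bigr),\qquad
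 \psi(s)=\sup_{u\in U}\bigl(-a\cdot u-sM(u)\bigr).
\]
Then $\psi(sd)\leq\varphi(s)\leq\psi(\gamma s)$.  For $t\geq1$ we have
$t^2M(u)\leq M(tu)\leq t^pM(u)$.  Replacing $u$ by $tu$ in the definition of
$\psi(s)$ gives
\begin{equation}\label{eq:psi}
 t\,\psi(t^ds)\leq\psi(s)\leq t\,\psi(ts).
\end{equation}

\begin{lemma}\label{lem:gap}
For $\xi\in[\mu,\nu]$ and $s=\xi^d$, the gap
$\Delta(\xi)=(\Ceq(\xi)-\Copt(\xi))/\xi$ satisfies
\[
 \frac\gamma4\,\psi(sd)\leq\Delta(\xi)\leq2d\,\psi(\gamma s/2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:signed}, the vector $u=q(s)-q^*$ attains $\varphi(s)$.  We have
$\Ceq(\xi)/\xi=a\cdot q(s)+ps\Psi(q(s))$, and \eqref{eq:scaling} gives
$\Copt(\xi)/\xi=W(ps)$.  Applying \eqref{eq:signed} at $ps$,
\begin{equation}\label{eq:gap}
 \Delta(\xi)=a\cdot u+psB(u)+\varphi(ps)
 =\varphi(ps)-\varphi(s)+d\cdot sB(u).
\end{equation}
Here $\varphi(ps)\leq\varphi(s)$.  Using $u$ as a trial vector at $s/2$ gives
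$\varphi(s/2)\geq\varphi(s)+sB(u)/2\geq sB(u)/2$.  Thus
$\Delta(\xi)\leq2d\,\varphi(s/2)$, which proves the upper bound.

For the lower bound, put $g(t)=B(tu)$.  Optimality of $u$ gives
$-a\cdot u=sg'(1)$, so $sg'(1)\geq\varphi(s)$.  Convexity gives
$g'(1)\geq g(1)\geq\gamma M(u)$.  Consequently
$g''\leq d\cdot M(u)\leq(d/\gamma)g'(1)$ on $[0,1]$.  Use $(1-\eta)u$, with
$\eta=\gamma/p$, as a trial vector for $\varphi(ps)$ in \eqref{eq:gap}.  Then
\begin{align*}
 \Delta(\xi)&\geq-\eta sg'(1)+ps\bigl(g(1)-g(1-\eta)\bigr)\\
 &\geq sg'(1)\Bigl(\eta d-\frac{pd\eta^2}{2\gamma}\Bigr)
 =\frac{\gamma d}{2p}\,sg'(1)\geq\frac\gamma4\,\varphi(s)
 \geq\frac\gamma4\,\psi(sd).\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:gap} and the two inequalities in \eqref{eq:psi} now give
\[
 \Delta(\nu)\leq2d\,\psi(\gamma\nu^d/2)
 \leq2d\,\frac\mu\nu\,\psi(\gamma\mu^d/2)
 \leq\frac{4d^2}\gamma\,\frac\mu\nu\,\psi(\mu^dd)
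 \leq\frac{16d^2}{\gamma^2}\,\frac\mu\nu\,\Delta(\mu).
\]
Since $\Copt(\xi)/\xi$ is nondecreasing, the claimed inequality holds with
$K_d=16d^2/\gamma^2$.

For sharpness, take two parallel edges with costs $t^d$ and $1$.  Both are
active for $\mu\geq1$, where $\Ceq(\mu)=\mu$ and
$\Copt(\mu)=\mu-d/(p\kappa)$.  Hence $\PoA(\mu)-1$ has exact order $1/\mu$.
This proves Theorem~\ref{thm:active}(a).

\subsection{A bump of asymptotically maximal height}

We use Roughgarden's generalized Braess graph \cite{Roughgarden2006}.  Its
vertices are $o$, $o'$, and $v_i,w_i$ for $1\leq i\leq k$.  For a parameter
$\theta\in(0,1)$, the edges
\[
 o\to v_i,\qquad v_i\to w_i,\qquad w_i\to o'
\]
have costs $it^d$, $(t/\theta)^d$, and $(k+1-i)t^d$, respectively.  They form
$k$ \emph{inner} paths.  There are also $k+1$ edges of constant cost one:
\[
 o\to w_1,\qquad v_i\to w_{i+1}\quad(i<k),\qquad v_k\to o'.
\]
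Each lies on exactly one path, which we call \emph{outer}.  There are no other
paths.  For a planar drawing, place $w_1,v_1,\dots,w_k,v_k$ on a line, with $o$
above it and $o'$ below.

For $y\in[\theta,1]$, put $u=\theta(1-y^d)^{1/d}$.  Send $u$ along each inner
path and $y-u$ along each outer path.  The edges $o\to v_i$ and $w_i\to o'$
then have load $y$, and every path costs $1+ky^d$.  This is an equilibrium with
\[
 \mu=(k+1)y-u,\qquad\lambda=1+ky^d.
\]
Demand is continuous and strictly increasing in $y$, and all loads are positive
when $\theta\leq y<1$.

For large $d$, choose
\[
 \theta=1-\frac2{\sqrt d},\qquad u_2=\theta d^{-1/d},\qquad
 k+1=\Bigl\lfloor\frac{u_2d}{\ln d}\Bigr\rfloor.
\]
Then $k=(1-o(1))d/\ln d$.  We compare three values of $y$.

At $y_1=1-1/\sqrt d$, we have $\lambda\leq1+ke^{-\sqrt d}\leq2$.  The constant
edges contribute $(k+1)(y_1-u)\geq(k+1)/\sqrt d\geq\mu/\sqrt d$ to $V(\mu)$.
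Since $\Copt\geq V$, it follows that $\PoA\leq2\sqrt d$.

At $y_2=(1-1/d)^{1/d}>y_1$, we have $u=u_2$ and $\lambda=1+k(1-1/d)$.
Splitting the demand equally among the outer paths gives mean cost
\[
 1+k\Bigl(\frac\mu{k+1}\Bigr)^d
 \leq1+k\Bigl(1-\frac{u_2}{k+1}\Bigr)^d\leq1+\frac kd=1+o(1).
\]
Hence $\PoA\geq(1-o(1))d/\ln d$.

At $y=1$, only outer paths are used.  Their marginal cost $1+pk$ is below the
inner marginal cost $p(k+1)$, so $\PoA=1$.  By continuity, some
$y_3\in(y_2,1)$ has $\PoA\leq2$.

Let $\mu_i$ be the demand corresponding to $y_i$.  It remains to make the
coefficients positive and rational.  Equilibrium loads are unique on the
nonconstant edges by strict convexity, and on the constant edges by flow
conservation.  By Berge's maximum theorem \cite{Berge}, a small change of
coefficients changes the loads uniformly little on $[\mu_1,\mu_3]$.  A
sufficiently small perturbation thus keeps all loads positive and changes each
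of the three PoA values by less than one.  This proves
Theorem~\ref{thm:active}(b).

\section{Verification and scope}

No step of the proofs relies on a computer calculation.
Theorem~\ref{thm:bpr} and Theorem~\ref{thm:poly}(b) characterize limits.  They
do not decide which entire curves belong to one finite network.  Exact
attainment is proved at finitely many demands, in the relative interior of
$\mathcal K$.  The lattice networks are large, and their size has not been
optimized.  Whether planar networks produce all limiting PoA curves for mixed
degrees remains open, and demands that vary in non-constant proportions are not
treated.

Theorem~\ref{thm:active} gives a sharp decay exponent and an asymptotically
sharp bump height, but does not characterize all shapes with constant active
network.  The constant $K_d$ is not optimized, and the largest possible bump
for $d=4$ is not determined.

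\begingroup
\small
\begin{thebibliography}{99}

\bibitem{Beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten.
\emph{Studies in the Economics of Transportation}.
Yale University Press, 1956.

\bibitem{Berge}
C.~Berge. \emph{Topological Spaces}. Macmillan, 1963.

\bibitem{Colini}
R.~Colini-Baldeschi, R.~Cominetti, P.~Mertikopoulos, and M.~Scarsini.
When is selfish routing bad? The price of anarchy in light and heavy traffic.
\emph{Operations Research}, 68:411--434, 2020.

\bibitem{CDSMonotone}
R.~Cominetti, V.~Dose, and M.~Scarsini.
Monotonicity of equilibria in nonatomic congestion games.
arXiv:2308.00434, 2023.

\bibitem{CDS}
R.~Cominetti, V.~Dose, and M.~Scarsini.
The price of anarchy in routing games as a function of the demand.
\emph{Mathematical Programming}, 203:531--558, 2024.

\bibitem{DAmbrosio}
I.~D'Ambrosio.
An exact counterexample to affine-like price-of-anarchy shape in quartic BPR
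routing. arXiv:2609.26179, 2026.

\bibitem{Dose}
V.~Dose.
Optimal traffic conditions in two-link parallel networks with polynomial costs.
\emph{Optimization Letters}, 2026. doi:10.1007/s11590-026-02323-8.

\bibitem{Englert}
M.~Englert, T.~Franke, and L.~Olbrich.
Sensitivity of Wardrop equilibria.
\emph{Theory of Computing Systems}, 47:3--14, 2010.

\bibitem{Milton}
G.~W. Milton. \emph{The Theory of Composites}.
Cambridge University Press, 2002.

\bibitem{OHare}
S.~J. O'Hare, R.~D. Connors, and D.~P. Watling.
Mechanisms that govern how the price of anarchy varies with travel demand.
\emph{Transportation Research Part B}, 84:55--80, 2016.

\bibitem{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Roughgarden2003}
T.~Roughgarden.
The price of anarchy is independent of the network topology.
\emph{Journal of Computer and System Sciences}, 67:341--364, 2003.

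\bibitem{Roughgarden2006}
T.~Roughgarden.
On the severity of Braess's paradox: designing networks for selfish users is
hard. \emph{Journal of Computer and System Sciences}, 72:922--953, 2006.

\bibitem{Taylor}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem{Wang}
J.~Wang, H.~Shao, and T.~Wu.
Regularity of the price of anarchy in routing games over the multivariate
demand space. arXiv:2610.16185, 2026.

\end{thebibliography}
\endgroup

\end{document}
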